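\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\im}{\mathrm{i}}
\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remj}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Nash Equilibrium Seeking Over Directed Graphs\\ Without Coupling Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Fixed-gain consensus algorithms for strongly monotone games require the network to be fast compared with the game. We show that this requirement can be dropped. We construct one linear time-invariant continuous-time protocol that reaches the Nash equilibrium exponentially over every strongly connected digraph, with arbitrary positive weights and arbitrary constant delays. Each player sets a single gain from the number of players and the Lipschitz constant of its own gradient. Nothing about the network or the monotonicity modulus is used, and no gain is adapted. The protocol also handles merely monotone games with bounded equilibrium sets and, with a gain depending only on the game, switching digraphs. Conversely, a linear protocol that needs no Lipschitz bound exists only on complete digraphs.

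\section{Introduction}

In a networked game, the cost of each player depends on all decisions, but the player hears only from its neighbors. The usual remedy is to estimate the decision profile by consensus and to run gradient play on the estimate \cite{ye2017,gadjov2019}. This works when the estimates keep up with the decisions. For a $\mu$-strongly monotone and $l$-Lipschitz game on an undirected graph with algebraic connectivity $\lambda_2$, Gadjov and Pavel \cite{gadjov2019} expressed this by the coupling condition $\lambda_2>l^2/\mu+l$.

Tang, Yi, Zhang and Liu \cite{tang2020} extended the design to strongly connected digraphs, using a proportional gain $\alpha$ and an estimator of the left eigenvector of the Laplacian. Their condition reads $\alpha\lambda_2>l^2/\mu+l$, with $\lambda_2$ taken from the rebalanced digraph. The coupling condition thus becomes a condition on the gain. It involves three global quantities, and a fully distributed version is left open in \cite{tang2020}. Conditions of the same kind restrict the fixed steps in \cite{pavel2020,tatarenko2021,bianchi2020,bianchi2021tv}. Beyond strong monotonicity, see \cite{gadjov2021,tatarenko2025}.

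Three ways around such conditions have been studied. Adaptive schemes raise the consensus gains online \cite{depersis2019,bianchi2021ct}, which presupposes that the network can be made as fast as needed. Vanishing steps need no global constants but give up the exponential rate \cite{bianchi2020}. Finally, one may restrict the game. Under diagonal dominance, constant steps can be chosen independently of the network \cite{nguyen2023}, and asynchrony is tolerated \cite{wang2025}. For general monotone games the obstacle is that the partial gradient of a single player is not a monotone map of its estimate. The closed loop is therefore not an interconnection of passive agents.

We ask whether a coupling condition is needed at all. More precisely, what must a linear time-invariant protocol know in advance about the game and the network? The answer is that it needs a Lipschitz bound and nothing else.
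\begin{itemize}
\item One protocol, with locally chosen constant gains, converges exponentially for all strongly monotone games and all strongly connected digraphs, however weak the weights and however long the constant delays. It also converges for merely monotone games with bounded equilibrium sets (Theorem \ref{thm:main}).
\item With a gain that depends on $\mu$ but still not on the network, it converges exponentially over switching unbalanced digraphs with time-varying delays (Theorem \ref{thm:switch}).
\item Unless the digraph is complete, no linear protocol works without a Lipschitz bound, even if it knows the digraph and $\mu$ (Theorem \ref{thm:nec}).
\end{itemize}
The closest result we know is \cite{nguyen2023}, which assumes diagonal dominance. We are not aware of an earlier linear time-invariant protocol for general strongly monotone games whose convergence is independent of the weights or of the delays.

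Section \ref{sec:pre} collects the tools and Section \ref{sec:form} states the problem. Section \ref{sec:main} contains the protocol and the three theorems. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} closes with open questions.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and the spectral norm, $\col(\cdot)$ for a stacked vector, and $a_+=\max\{a,0\}$.

\subsection{Monotone maps}

A map $F\colon\R^n\to\R^n$ is monotone with modulus $\mu\ge0$ if $\langle x-x',F(x)-F(x')\rangle\ge\mu|x-x'|^2$ for all $x,x'$. It is strongly monotone if $\mu>0$. We split $\R^n=\R^{n_1}\times\dots\times\R^{n_N}$, write $F_i$ for the $i$th block of $F$, and let $R_i\colon\R^{n_i}\to\R^n$ be the embedding of that block.

The first lemma measures how far a monotone map is from commuting with averages. It is a Lipschitz form of the transportation formula for enlargements of monotone operators \cite{burachik1999}.

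\begin{lemj}\label{lem:jensen}
Let $F$ be monotone and $\ell$-Lipschitz, and let $F_i$ be $\ell'$-Lipschitz in the $i$th block of variables. For a square integrable random vector $X$, put $\bar x=\E X$, $\Delta=\E F(X)-F(\bar x)$ and $c=\E\langle X-\bar x,F(X)\rangle$. Then $|\Delta|^2\le4\ell c$ and $|\Delta_i|^2\le4\ell'c$.
\end{lemj}
\pb For every $\zeta\in\R^n$,
\[
0\le\E\langle X-\bar x-\zeta,F(X)-F(\bar x+\zeta)\rangle
=c-\langle\zeta,\Delta\rangle+\langle\zeta,F(\bar x+\zeta)-F(\bar x)\rangle .
\]
Take $\zeta=\Delta/(2\ell)$ for the first bound and $\zeta=R_i\Delta_i/(2\ell')$ for the second. \pe

The next lemma is needed only for merely monotone games.

\begin{lemj}\label{lem:res}
Let $F$ be continuous and monotone, with $Z=F^{-1}(0)$ nonempty and bounded. Let $\mathcal J=(I+F)^{-1}$. For each $\varepsilon>0$ there is $c>0$ such that $\dist(\mathcal Jx,Z)\le\max\{\varepsilon,\dist(x,Z)-c\}$ for all $x$.
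\end{lemj}
\pb Otherwise there are $x_k$ and $y_k=\mathcal Jx_k$ with $\dist(y_k,Z)>\max\{\varepsilon,\dist(x_k,Z)-1/k\}$. Let $\pi_k$ be the point of $Z$ nearest to $x_k$. Then $|x_k-\pi_k|<|y_k-\pi_k|+1/k$. Squaring gives
\[
2\langle F(y_k),y_k-\pi_k\rangle+|F(y_k)|^2\le(2|y_k-\pi_k|+1)/k ,
\]
and both terms on the left are nonnegative. A limit point of $(y_k)$ would lie in $Z$, which is impossible. So $|y_k|\to\infty$, and we may assume $y_k/|y_k|\to\zeta$. Both $|F(y_k)|$ and $\langle F(y_k),y_k\rangle$ are $o(|y_k|)$. Dividing $\langle F(y_k)-F(x),y_k-x\rangle\ge0$ by $|y_k|$ yields $\langle F(x),\zeta\rangle\le0$ for all $x$. For $z\in Z$ and $t>0$ we get $\langle F(x),x-z-t\zeta\rangle\ge0$ for all $x$. By continuity $F(z+t\zeta)=0$, which contradicts the boundedness of $Z$. \pe

\subsection{Graph theory}

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, $N\ge2$. The weight $a_{ik}\ge0$ is positive when node $i$ hears node $k\ne i$, and this link has a delay $d_{ik}\in[0,d]$. Put $\mathcal N_i=\{k:a_{ik}>0\}$. The digraph is strongly connected if every node can be reached from every other. It is complete if $a_{ik}>0$ for all $i\ne k$.

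Node $j$ can spread a continuous signal $x^j$ by the leader-following rule
\begin{align}\label{eq:relay}
\dot x^i(t)=-\sum\nolimits_k a_{ik}\,[x^i(t)-x^k(t-d_{ik})],\qquad i\ne j,
\end{align}
with continuous initial data on $[-d,0]$. We describe this rule by a random walk. At node $k$ the walk waits for an exponential time of rate $\sum_m a_{km}$. It then picks $m$ with probability proportional to $a_{km}$ and travels to $m$ for a time $d_{km}$. Let $\tau_{ij}$ be the time it takes from $i$ to arrive at $j$, and put $b=d+\max_{i\ne j}\E\tau_{ij}$.

\begin{lemj}\label{lem:relay}
Let $\mathcal G$ be strongly connected and $i\ne j$. Then $\tau_{ij}$ has a bounded density, and
\begin{align}\label{eq:mgf}
\E e^{\lambda\tau_{ij}}\le1+\frac{\lambda\,\E\tau_{ij}}{1-\lambda b},\qquad 0\le\lambda<1/b .
\end{align}
If all initial data are bounded by $c_0$, the solution of \eqref{eq:relay} satisfies
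\[
\big|x^i(t)-\E[x^j(t-\tau_{ij});\,\tau_{ij}\le t]\big|\le c_0\,\Prob(\tau_{ij}>t),\qquad t\ge0 .
\]
\end{lemj}
\pb The first waiting time is exponential and independent of the rest of the walk, so the density is bounded. At any moment before arrival, the expected remaining time is at most $b$. Hence $\psi(t)=\E(\tau_{ij}-t)_+$ satisfies $\psi\le-b\psi'$, and so $\psi(t)\le e^{-t/b}\E\tau_{ij}$. Now \eqref{eq:mgf} follows from $\E e^{\lambda\tau_{ij}}=1+\lambda\E\tau_{ij}+\lambda^2\int_0^\infty e^{\lambda t}\psi(t)\,dt$.

With $a_i=\sum_ka_{ik}$, variation of constants gives
\[
x^i(t)=e^{-a_it}x^i(0)+\int_0^te^{-a_is}\sum\nolimits_ka_{ik}\,x^k(t-s-d_{ik})\,ds .
\]
This is the first-step equation of the walk. By iteration, $x^i(t)$ is the mean of a random value, which equals $x^j(t-\tau_{ij})$ if $\tau_{ij}\le t$ and is an initial datum otherwise. \pe

\subsection{Averaging filters}\label{sec:filters}

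A signal is a locally square integrable function $x\colon\R\to\R^n$ that vanishes for $t<0$. For $\nu\in\R$, let $\mathcal H_\nu$ be the Hilbert space of signals with $\|x\|^2=\int e^{2\nu t}|x(t)|^2dt<\infty$. Let $\hat x$ be the Laplace transform on the line $s=-\nu+\im\omega$. For a bounded function $m(\omega)\ge0$, put
\[
\langle x,x'\rangle_m=\frac1{2\pi}\int m(\omega)\,\mathrm{Re}\,[\hat x(s)^*\hat x'(s)]\,d\omega .
\]
For $m=1$ this is the inner product of $\mathcal H_\nu$.

A random time $\sigma\ge0$ with $\E e^{2\nu\sigma}<\infty$ defines the \emph{averaging filter} $(Kx)(t)=\E x(t-\sigma)$. Such filters are causal and commute with each other, and $\|K\|\le(\E e^{2\nu\sigma})^{1/2}$. Define
\[
m_K(\omega)=\E\big|e^{-s\sigma}-\E e^{-s\sigma}\big|^2 .
\]
By Parseval's identity, $\langle x,x'\rangle_{m_K}=\int e^{2\nu t}\,\E\langle x(t-\sigma)-Kx(t),\,x'(t-\sigma)\rangle\,dt$.

Let $F$ be as in Lemma \ref{lem:jensen}, with modulus $\mu$ and $F(0)=0$. Let $y\in\mathcal H_\nu$, $f=F(y)$ and $Q_K=\langle y,f\rangle_{m_K}$. The number $c$ in that lemma equals $\frac12\E\langle X-X',F(X)-F(X')\rangle$ for an independent copy $X'$. Taking $X=y(t-\sigma)$ and integrating over $t$ therefore gives
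\begin{align}\label{eq:comm}
\begin{split}
&Q_K\ge\mu\langle y,y\rangle_{m_K},\\
&\|Kf-F(Ky)\|^2\le4\ell Q_K,\qquad \|Kf_i-F_i(Ky)\|^2\le4\ell'Q_K .
\end{split}
\end{align}

\section{Problem formulation}\label{sec:form}

Player $i$ chooses $z_i\in\R^{n_i}$ to minimize $J_i(z_i,z_{-i})$. A Nash equilibrium is a profile at which no player can lower its cost alone. The pseudogradient is $F=\col(\nabla_1J_1,\dots,\nabla_NJ_N)$.

\begin{assj}\label{ass:lip}
Each $J_i$ is twice continuously differentiable, and $\nabla_iJ_i$ is $l_i$-Lipschitz on $\R^n$ with $l_i>0$.
\end{assj}
\begin{assj}\label{ass:mono}
The map $F$ is monotone with modulus $\mu\ge0$, and $Z=F^{-1}(0)$ is nonempty and bounded.
\end{assj}
\begin{assj}\label{ass:graph}
The communication digraph $\mathcal G$ is strongly connected.
\end{assj}

Under these assumptions $Z$ is the set of Nash equilibria, and it is closed and convex. If $\mu>0$, then $Z$ is automatically a single point $z^*$. This case, with zero delays, contains the setting of \cite{tang2020}. The basic algorithm there is
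\begin{align}\label{eq:old}
\dot{\bf z}^i=-\alpha\sum\nolimits_ka_{ik}({\bf z}^i-{\bf z}^k)-R_i\nabla_iJ_i({\bf z}^i),
\end{align}
where ${\bf z}^i\in\R^n$ is the estimate held by player $i$, whose $i$th block is its decision.

We look for a protocol of the same type. It should be linear and time-invariant apart from the gradient evaluations, and it should use the network only through diffusive terms as in \eqref{eq:relay}. Player $i$ knows its label, $N$, the block dimensions, and its own $J_i$ and $l_i$. The design may not depend on the topology, the weights, the delays or $\mu$.

\section{Main result}\label{sec:main}

We treat fixed digraphs first and switching digraphs next. We then show that the Lipschitz bound cannot be dispensed with.

\subsection{Fixed digraph}

For each $j$, player $i$ holds a triple $w^i_j=(y^i_j,u^i_j,v^i_j)\in\R^{3n}$. It consists of a decision profile, the gradients collected so far, and the gradients collected previously. Given gains $\gamma_i>0$, define
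\[
\Phi_i(y,u,v)=\big(y,\;u+\gamma_iR_i\nabla_iJ_i(y),\;v\big),\qquad
B(y,u,v)=(y-2u+v,\;0,\;u).
\]
Reading the index $0$ as $N$, the protocol is
\begin{align}\label{eq:new}
\begin{split}
\dot w^i_j(t)&=-\sum\nolimits_ka_{ik}\,[w^i_j(t)-w^k_j(t-d_{ik})],\qquad j\ne i,\\
w^i_i&=\Phi_i(w^i_{i-1})\quad(i<N),\qquad w^N_N=B\,\Phi_N(w^N_{N-1}).
\end{split}
\end{align}
The estimate of player $i$ is ${\bf z}^i=y^i_{i-1}$. The states $w^i_j$, $j\ne i$, have arbitrary continuous initial data on $[-d,0]$. The second line expresses $w^i_i$ through a state of the same player, so there is no algebraic loop. The system is globally Lipschitz and has unique solutions for all $t\ge0$.

Information circulates in the order $1,2,\dots,N,1,\dots$, and consecutive players need not be neighbors. Since $y$ is updated only through its own echo, a slow network slows the players down by itself. Let $\tau$ be the sum of independent copies of $\tau_{i,i-1}$, $i=1,\dots,N$. It is the duration of one lap. Put
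\[
T=\max\{b,\,\E\tau\}\le Nb .
\]

\begin{thmj}\label{thm:main}
Suppose Assumptions \ref{ass:lip}--\ref{ass:graph} hold, and let each player choose
\begin{align}\label{eq:gain}
0<\gamma_i\le\frac1{1000\,N\,l_i}.
\end{align}
Then, for all weights, all constant delays and all initial data, system \eqref{eq:new} has the following properties.
\begin{itemize}
\item[(i)] If $\mu>0$, the equilibrium $w^i_j=(z^*,0,0)$ is globally exponentially stable with rate $\nu=\mu\min_i\gamma_i/(3T)$. In particular, $|{\bf z}^i(t)-z^*|=O(e^{-\nu t})$ for every $i$.
\item[(ii)] If $\mu=0$, then $\dist({\bf z}^i(t),Z)\to0$ for every $i$.
\end{itemize}
\end{thmj}

If each leg of the lap were a pure delay, one lap would be one step of the optimistic gradient method \cite{popov1980,malitsky2020}. But a linear channel mixes old and new values, so the players evaluate their gradients at different points. The resulting error is of first order in the motion of $y$. The damping that is available uniformly in $\mu$ is only of second order. Lemma \ref{lem:key} below overcomes this mismatch.

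We begin with a change of variables. Fix $z^*\in Z$ and let $\Gamma=\mathrm{diag}(\gamma_iI_{n_i})$. Subtract $z^*$ from every $y^i_j$, and multiply all three components of each triple by $\Gamma^{-1/2}$. This turns \eqref{eq:new} into the same system with unit gains and with $F$ replaced by $\tilde F(x)=\Gamma^{1/2}F(z^*+\Gamma^{1/2}x)$.

\begin{lemj}\label{lem:scale}
Let $\ell=0.003$. Under \eqref{eq:gain}, $\tilde F$ is monotone with modulus $\tilde\mu=\mu\min_i\gamma_i$ and is $\ell$-Lipschitz. Moreover, $\tilde F_i$ is $\ell/(3N)$-Lipschitz in the $i$th block of variables.
\end{lemj}
\pb The modulus is immediate. Let $A$ be the Jacobian of $F$ at any point, so that $|A_{ij}|\le l_i$. Since $A+A^\top$ is positive semidefinite, $|A_{ij}+A_{ji}^\top|\le2\sqrt{l_il_j}$. Hence
\[
|A_{ij}|\le\min\{l_i,\;l_j+2\sqrt{l_il_j}\}\le3\sqrt{l_il_j}.
\]
The blocks $\sqrt{\gamma_i\gamma_j}A_{ij}$ of the Jacobian of $\tilde F$ thus have norm at most $\ell/N$, and the diagonal ones at most $\ell/(3N)$. \pe

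For the rest of this subsection we drop the tildes. Thus $F(0)=0$ and $\mu\le\ell/(3N)$. Let $K_i$ be the averaging filter of $\tau_{i,i-1}$, and put
\[
H_i=K_i\cdots K_1,\qquad G_i=K_N\cdots K_{i+1},\qquad H=G_iH_i,\qquad D=I-H,
\]
with $G_N=I$. Then $H$ is the filter of $\tau$. For a signal $y$, define
\[
\mathcal F(y)=\sum\nolimits_iR_i\,G_iF_i(H_iy),\qquad \mathcal Ty=Dy+(2I-H)\mathcal F(y).
\]

\begin{lemj}\label{lem:key}
Let $\nu\ne0$ be such that $q=\E e^{2\nu\tau}$ lies in $[0.99,\,1+\mu]$, and put $C_0=125/\E(e^{\nu\tau}-1)^2$. If $y$ is a signal with $g=\mathcal Ty\in\mathcal H_\nu$, then $y\in\mathcal H_\nu$ and
\[
\|y\|\le C_0\|g\|,\qquad \|F(y)+Dy\|\le50\|g\| .
\]
\end{lemj}
\pb In Steps 1--3 we assume $y\in\mathcal H_\nu$. Step 4 removes this assumption. The filters $H$, $H_i$ and $G_i$ have norm at most $\max\{1,\sqrt q\}\le1.005$.

\emph{Step 1: the errors.} Let $f=F(y)$ and $e=\mathcal F(y)-Hf$. Since $(2I-H)H=I-D^2$, the equation $\mathcal Ty=g$ reads
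\begin{align}\label{eq:loop}
f+Dy=D^2f-(2I-H)e+g .
\end{align}
We have $e_i=G_i[F_i(H_iy)-H_if_i]$. Put $\bar Q=\frac1N\sum_iQ_{H_i}$. By \eqref{eq:comm} with $\ell'=\ell/(3N)$,
\[
\|(2I-H)e\|\le3.005\cdot1.005\,\sqrt{4\ell\bar Q/3}\le4\sqrt{\ell\bar Q}.
\]
Next, $K=(I+H^2)/2$ is an averaging filter and $D^2=2(K-H)$. Therefore
\[
D^2f=2[F(Ky)-F(Hy)]+2[Kf-F(Ky)]-2[Hf-F(Hy)].
\]
Using \eqref{eq:comm} again, we obtain from \eqref{eq:loop}
\begin{align}\label{eq:err}
\|f+Dy\|\le\ell\|D^2y\|+4\sqrt\ell\,\Big(\sqrt{Q_K}+\sqrt{Q_H}+\sqrt{\bar Q}\Big)+\|g\| .
\end{align}

\emph{Step 2: a multiplier.} Let $h=\E e^{-s\tau}$ and $p=\E|1-e^{-s\tau}|^2$. Then
\begin{align}\label{eq:p}
p=m_H+|1-h|^2,\qquad \mathrm{Re}(1-h)=\tfrac12\,[\,p-(q-1)\,],\qquad p\ge\E(e^{\nu\tau}-1)^2 .
\end{align}
Define
\[
M=p+m_K+m_H+\frac1N\sum\nolimits_im_{H_i}.
\]
We claim that $p\le M\le6p$. Write $e^{-s\tau}=UV$, where the independent factors $U$ and $V$ belong to $H_i$ and $G_i$. Then
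\[
m_H=\E|U|^2\,\E|V|^2-|\E U|^2|\E V|^2\ge m_{H_i}\,\E|V|^2\ge0.99\,m_{H_i}.
\]
If $W,W'$ are independent copies of $e^{-s\tau}$, then $1-WW'=(1-W)+W(1-W')$, so
\[
m_K\le\tfrac12\E|1-WW'|^2\le\tfrac12(1+\sqrt q)^2p\le2.02\,p .
\]
Together with $m_H\le p$, this proves the claim.

Put $Q=\langle y,f\rangle_M$ and $P=\langle y,y\rangle_{Mp}^{1/2}$. Monotonicity between $y(t)$ and $y(t-\tau)$ gives $\langle y,f\rangle_p\ge\mu\langle y,y\rangle_p$. With \eqref{eq:comm}, it follows that
\[
Q\ge\mu\langle y,y\rangle_M,\qquad Q\ge Q_K+Q_H+\bar Q .
\]
Also $\|D^2y\|\le P$, because $|1-h|^4\le p^2\le Mp$. Hence \eqref{eq:err} becomes
\begin{align}\label{eq:err2}
\|f+Dy\|\le\ell P+4\sqrt{3\ell Q}+\|g\| .
\end{align}

\emph{Step 3: the estimate.} By \eqref{eq:p} and $q-1\le\mu$,
\[
\langle y,f+Dy\rangle_M=Q+\tfrac12P^2-\tfrac12(q-1)\langle y,y\rangle_M\ge\tfrac12(P^2+Q).
\]
Since $M^2\le6Mp$, the left side is at most $\sqrt6\,P\,\|f+Dy\|$. Insert \eqref{eq:err2} and use $\sqrt6\,\ell+2\sqrt{18\ell}<0.48$. This gives
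\[
\tfrac12(P^2+Q)\le0.48\,(P^2+Q)+\sqrt6\,P\|g\|,
\]
so $\sqrt{P^2+Q}\le125\|g\|$. The last inequality in \eqref{eq:p} now yields $\|y\|\le C_0\|g\|$, and \eqref{eq:err2} yields $\|f+Dy\|\le50\|g\|$.

\emph{Step 4: homotopy.} For $\theta\in[0,1]$, let $\mathcal T_\theta$ be the operator built from $F_\theta(x)=(1-\theta)\mu x+\theta F(x)$. Each $F_\theta$ has the properties in Lemma \ref{lem:scale}, so Steps 1--3 apply to it.

The equation $\mathcal T_\theta y=g$ is equivalent to $y=Hy-(2I-H)\mathcal F_\theta(y)+g$. The norm of each $K_i$ on $\mathcal H_{\nu'}$ tends to zero as $\nu'\to-\infty$. So the right side is a causal contraction on $\mathcal H_{\nu'}$ for some $\nu'<\nu$. Hence a solution exists for every $g\in\mathcal H_\nu$, and on $[0,t]$ it is uniquely determined by $g$ on $[0,t]$.

Let $\|\cdot\|_t$ be the $\mathcal H_\nu$-norm over $[0,t]$. Call $\theta$ good if there is $C<\infty$ with $\|y\|_t\le C\|\mathcal T_\theta y\|_t$ for all signals $y$ and all $t$. In that case one may take $C=C_0$. Indeed, let $y'$ solve the equation whose right side is $\mathcal T_\theta y$ cut off at time $t$. Then $y'=y$ on $[0,t]$, and $y'\in\mathcal H_\nu$ because $\theta$ is good. So Step 3 applies to $y'$.

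We have $\mathcal T_0=I-(1-2\mu)H-\mu H^2$. The number $(1-2\mu)\sqrt q+\mu q$ is at most $1-\mu/2$. If $\mu=0$, then $\nu<0$ and it equals $\sqrt q<1$. In both cases it is less than one, so $\theta=0$ is good. Finally, $\|\mathcal T_\theta y-\mathcal T_{\theta'}y\|_t\le C_1|\theta-\theta'|\,\|y\|_t$ for a constant $C_1$. Every $\theta'$ within $1/(2C_0C_1)$ of a good value is therefore good. Thus $\theta=1$ is good, which gives $y\in\mathcal H_\nu$. \pe

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.} We work in the normalized variables. Let $c_0$ be the supremum norm of the initial data, and let $\lambda=1/(2T)$. Regard all variables as signals by setting them to zero for $t<0$. Write $x\simeq x'$ if $|x(t)-x'(t)|\le Cc_0e^{-\lambda t}$ with $C$ independent of the initial data. By \eqref{eq:mgf}, this relation is preserved by the filters $K_i$. It is also preserved by Lipschitz maps.

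Lemma \ref{lem:relay} gives $w^i_{i-1}\simeq K_iw^{i-1}_{i-1}$. Put $y=y^N_N$ and $v=v^N_N$, and recall that $u^N_N=0$. Following one lap, we find
\[
{\bf z}^i\simeq H_iy,\qquad v\simeq\mathcal F(y),\qquad y\simeq Hy-2v+Hv .
\]
Hence $g=\mathcal Ty\simeq0$.

(i) In the normalized variables $\nu=\mu/(3T)<\lambda$, so $\|g\|\le Cc_0$ in $\mathcal H_\nu$. By \eqref{eq:mgf},
\[
1\le q\le\exp\Big(\frac{2\nu T}{1-2\nu T}\Big)\le1+\mu .
\]
Lemma \ref{lem:key} gives $\|y\|\le Cc_0$. The same kind of bound follows for $v$, then for every $w^i_j$ by Lemma \ref{lem:relay}, and then for every $\dot w^i_j$, $j\ne i$, by \eqref{eq:new}. Since
\[
e^{2\nu t}|w^i_j(t)|^2\le|w^i_j(0)|^2+2\nu\|w^i_j\|^2+2\|w^i_j\|\,\|\dot w^i_j\|,
\]
all states are bounded by $Cc_0e^{-\nu t}$.

(ii) Apply Lemma \ref{lem:key} with $\nu<0$ and let $\nu\uparrow0$. By monotone convergence, $r=F(y)+Dy$ belongs to $\mathcal H_0$. The kernels of $H_1,\dots,H_N=H$ are bounded densities, hence square integrable. So $H_i|r|(t)\to0$ as $t\to\infty$.

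By the definition of $r$ we have $y=\mathcal J(Hy+r)$, and $\mathcal J$ is nonexpansive. Fix $\varepsilon>0$, take $c$ from Lemma \ref{lem:res}, and put $\eta=(\dist(Hy,Z)-\varepsilon)_+$. Then $\dist(y,Z)\le\varepsilon+(\eta-c)_++|r|$. The distance to $Z$ is convex, so
\begin{align}\label{eq:dist}
\dist(H_iy,Z)\le\varepsilon+H_i(\eta-c)_++H_i|r| .
\end{align}
For $i=N$ this gives $\eta\le H(\eta-c)_++H|r|$. Choose $t_1$ such that $H|r|\le c/2$ after $t_1$. For $t\ge t_1$, the finite number $S(t)=\sup_{[0,t]}\eta$ satisfies
\[
S(t)\le\max\{S(t_1),\;(S(t)-c)_++c/2\}.
\]
Hence $\eta$ is bounded. Then $\limsup\eta\le(\limsup\eta-c)_+$, which forces $\eta\to0$. By \eqref{eq:dist}, $\limsup\dist({\bf z}^i,Z)\le\varepsilon$. Since $\varepsilon$ was arbitrary, (ii) follows. \pe

\begin{remj}
Leader-following estimation was used for games in \cite{ye2017}. Passing an iterate around a cycle is the idea of incremental methods \cite{nedic2001}, and pacing a sender by its echo is the self-clocking of \cite{jacobson1988}. The function $M$ is a multiplier of Zames--Falb type \cite{zames1968}, and Step 4 is the homotopy argument of \cite{megretski1997}. The new point is to build $M$ from the variances of the unknown channels. By Lemma \ref{lem:jensen}, the mixing errors are then paid for by the monotonicity term $Q$, whatever $\mu$ is.
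\end{remj}

\begin{remj}
With time stamps, buffers and waiting rules, a synchronizer \cite{awerbuch1985} can emulate a centralized iteration. Theorem \ref{thm:main} shows that linear diffusion suffices, without any such logic. The price is memory. Each player keeps $3n(N-1)$ states, compared with $n+N$ in \cite{tang2020}, and the messages grow accordingly. We have not optimized the constant in \eqref{eq:gain}.
\end{remj}

\subsection{Switching digraph}

Now let the weights and delays in \eqref{eq:new} depend on time. We use a standard joint connectivity condition, as in \cite{moreau2004}. The players know none of its constants.

\begin{assj}\label{ass:switch}
The functions $a_{ik}(t)\ge0$ and $d_{ik}(t)\in[0,d]$ are piecewise continuous on $\R$, and $\sum_ka_{ik}(t)\le\bar a$. There are $T_0,\delta>0$ such that, for every $t$, the links with $\int_t^{t+T_0}a_{ik}\ge\delta$ form a strongly connected digraph.
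\end{assj}

\begin{thmj}\label{thm:switch}
Suppose Assumptions \ref{ass:lip}, \ref{ass:mono} and \ref{ass:switch} hold with $\mu>0$. Let $l^2=\sum_il_i^2$ and $\gamma_i=\gamma\in(0,\mu/(8l^2)]$. Then, along every solution of \eqref{eq:new}, each ${\bf z}^i(t)$ converges to $z^*$ exponentially.
\end{thmj}
\pb Start the walk at node $i$ at time $t$ and let its clock run backward. At clock time $s$ it jumps from $k$ to $m$ with intensity $a_{km}(s)$, and the clock is then set back by $d_{km}(s)$. Let $\vartheta_{ij}(t)$ be the clock time of its arrival at $j$. The representation in Lemma \ref{lem:relay} holds with $\vartheta_{ij}(t)$ in place of $t-\tau_{ij}$, by the same proof.

We first bound the travel time. Fix $s_0$ and let $T_1=N(T_0+d)$. The functions $\varphi_i(t)=\Prob(\vartheta_{ij}(t)\ge s_0)$ solve the time-varying form of \eqref{eq:relay} for $t\ge s_0$, with $\varphi_j=1$ there. Suppose that $\varphi_k\ge c$ on $[s,s_0+T_1]$ for all $k$ in a proper subset of the nodes containing $j$. By Assumption \ref{ass:switch} on the window $[s+d,s+d+T_0]$, some further node has $\varphi_i\ge c\delta e^{-\bar aT_1}$ on $[s+d+T_0,s_0+T_1]$. After $N-1$ steps, all $\varphi_i(s_0+T_1)$ exceed a positive constant independent of $s_0$. By the Markov property, $t-\vartheta_{ij}(t)$ has an exponential tail, uniformly in $t$.

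Shift $z^*$ to the origin. Let $y=y^N_N$, $v=v^N_N$ and $x=y+v$, all set to zero for $t<0$. Put $t_N=t$, and draw $t_{i-1}$ from the law of $\vartheta_{i,i-1}(t_i)$ for $i=N,\dots,1$. Let $\bar x=\E x(t_0)$ and
\[
v^\circ=\gamma\sum\nolimits_iR_i\,\E F_i\big(\E[y(t_0)\mid t_i]\big).
\]
Following one lap as before, $(x(t),v(t))$ differs from $(\bar x-v^\circ,v^\circ)$ by $O(e^{-\lambda t})$ for some $\lambda>0$.

Let $V=|x|^2+|v|^2$ and $\sigma^2=\E|x(t_0)-\bar x|^2+\E|v(t_0)|^2$. Then $\E V(t_0)=|\bar x|^2+\sigma^2$ and $\E|y(t_0)-\bar x|^2\le2\sigma^2$. Jensen's inequality gives $|v^\circ-\gamma F(\bar x)|^2\le2\gamma^2l^2\sigma^2$. Therefore
\begin{align*}
|\bar x-v^\circ|^2+|v^\circ|^2
&\le(1-2\gamma\mu+4\gamma^2l^2)|\bar x|^2+2\sqrt2\,\gamma l\sigma|\bar x|+8\gamma^2l^2\sigma^2\\
&\le(1-\gamma\mu+4\gamma^2l^2)|\bar x|^2+(2\gamma l^2/\mu+8\gamma^2l^2)\sigma^2\\
&\le(1-\gamma\mu/2)\,\E V(t_0).
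\end{align*}
It follows that $V(t)\le(1-\gamma\mu/4)\,\E V(t_0)+Ce^{-2\lambda t}$. By the tail bound, there is $\nu\in(0,\lambda)$ with $(1-\gamma\mu/4)\sup_t\E e^{2\nu(t-t_0)}<1$. Taking suprema over $[0,t]$ shows that $e^{2\nu t}V(t)$ is bounded. Each ${\bf z}^i$ is an average of past values of $y$ with an exponential tail, plus a term $O(e^{-\lambda t})$. So it converges exponentially too. \pe

\subsection{Necessity of a Lipschitz bound}

We return to a fixed digraph without delays and take scalar decisions.

\begin{defn}
A linear protocol on $\mathcal G$ is a finite-dimensional system
\[
\dot w^i=\sum_{k\in\mathcal N_i\cup\{i\}}\big[A_{ik}w^k+B_{ik}\nabla_kJ_k({\bf z}^k)\big],\qquad{\bf z}^i=C_iw^i,
\]
with constant matrices and a prescribed initial state. It solves a game if its state stays bounded and the decisions converge to the Nash equilibrium.
\end{defn}

The matrices may depend on $\mathcal G$ in any way. Both \eqref{eq:old} and the delay-free form of \eqref{eq:new} are linear protocols.

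\begin{thmj}\label{thm:nec}
Fix $\mu>0$. There is a linear protocol on $\mathcal G$ that solves all games satisfying Assumptions \ref{ass:lip} and \ref{ass:mono} with modulus $\mu$, whatever their Lipschitz constants, if and only if $\mathcal G$ is complete.
\end{thmj}
\pb On a complete digraph take $\dot{\bf z}^i=-\sum_k({\bf z}^i-{\bf z}^k)-\sum_kR_k\nabla_kJ_k({\bf z}^k)$. The differences of the estimates decay like $e^{-Nt}$. Their mean obeys $\dot z=-F(z)+O(e^{-Nt})$ and thus converges to $z^*$.

Conversely, let $a_{12}=0$ and suppose that a protocol solves all such games. For $\kappa\in\R$ and $\xi\in\R^N$, consider the quadratic game with
\[
F_1=\mu z_1+\kappa z_2+\xi_1,\qquad F_2=\mu z_2-\kappa z_1+\xi_2,\qquad F_j=\mu z_j+\xi_j\quad(j>2).
\]
It has modulus $\mu$. The closed loop is
\[
\dot w=A_\kappa w+\sum\nolimits_j\beta_j\xi_j,\qquad A_\kappa=A_0+\kappa(\beta_1c_1^\top-\beta_2c_2^\top),
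\]
where $\beta_j$ is the input vector of $\nabla_jJ_j$, $c_1^\top w={\bf z}^1_2$ and $c_2^\top w={\bf z}^2_1$. Since player 1 does not hear player 2, we have $c_1^\top\beta_2=0$.

Subtracting the solution for $\xi=0$, we may assume $w(0)=0$. The controllable subspace of $(A_\kappa,[\beta_1\cdots\beta_N])$ does not depend on $\kappa$, and we restrict the system to it. All step responses are bounded, so the eigenvalues $\lambda_m$ of $A_\kappa$ have nonpositive real parts.

The function $\tr A_\kappa$ is affine in $\kappa$ and nonpositive, hence constant. So the real parts of the $\lambda_m$ are bounded uniformly in $\kappa$. Next,
\[
\tr A_\kappa^2=\sum\nolimits_m(\mathrm{Re}\,\lambda_m)^2-\sum\nolimits_m(\mathrm{Im}\,\lambda_m)^2
\]
is bounded above. It is a polynomial of degree at most two in $\kappa$, and its $\kappa^2$-coefficient is $(c_1^\top\beta_1)^2+(c_2^\top\beta_2)^2\ge0$. So it is constant as well, and the imaginary parts are bounded. The coefficients of $\det(sI-A_\kappa)$ are then bounded polynomials in $\kappa$, and hence do not depend on $\kappa$.

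By Cramer's rule, for each $s>0$ the transfer function from $\xi_1$ to ${\bf z}^1_1$ is a polynomial in $\kappa$ of bounded degree. By the final value theorem it tends to $-\mu/(\mu^2+\kappa^2)$ as $s\downarrow0$. But a pointwise limit of polynomials of bounded degree is a polynomial. This is a contradiction. \pe

\section{Example}\label{sec:ex}

Take two players with $J_1=\frac\mu2z_1^2+z_1z_2$ and $J_2=\frac\mu2z_2^2-z_1z_2$, where $0\le\mu\le1$. The only equilibrium is the origin, and $l_i\le\sqrt2$.

Consider first algorithm \eqref{eq:old} with $a_{12}=a_{21}=a$ and no delay, and put $c=\alpha a$. Its modes are the roots of
\[
s^2+(2c+\mu)s+c(\mu\pm\im)=0 .
\]
They are stable exactly when $\mu(2c+\mu)^2>c$. So for every gain and every weight, the algorithm diverges once $\mu$ is small enough. For \eqref{eq:old}, a coupling condition cannot be avoided.

Protocol \eqref{eq:new} with $\gamma_1=\gamma_2=\gamma=1/3000$ converges for all $\mu\in[0,1]$, all $a_{12},a_{21}>0$ and all delays, by Theorem \ref{thm:main}. For this quadratic game the conclusion can be checked directly. With $\zeta=\gamma(\mu\pm\im)$, the modes in the closed right half-plane would have to satisfy
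\[
1-h+\zeta h(2-h)=0,\qquad h=\frac{a_{12}a_{21}\,e^{-s(d_{12}+d_{21})}}{(s+a_{12})(s+a_{21})}.
\]
The first equation has the roots $h=1+\zeta+O(|\zeta|^3)$ and $h=-1/\zeta+O(1)$, both outside the closed unit disc. The second gives $|h|\le1$ whenever $\mathrm{Re}\,s\ge0$. So there are no such modes.

\section{Conclusion}\label{sec:con}

Linear Nash equilibrium seeking over digraphs needs no separation of time scales between the network and the game. Local Lipschitz bounds suffice for all weights and all constant delays, and on incomplete digraphs some Lipschitz bound is necessary. Two questions remain open. One is whether $O(n)$ states per player are enough. The other is whether the gain in Theorem \ref{thm:switch} can be made independent of $\mu$.

\end{document}
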